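# Fluctuations of Lipschitz Density Ratio Estimators Trained with $f$-Divergence Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A density ratio can be estimated by minimizing an empirical $f$-divergence loss over Lipschitz functions. We ask how much the fitted function changes when the data are drawn again. Existing bounds for Lipschitz empirical risk minimizers put this fluctuation at no more than the minimax rate $N^{-1/(d+2)}$. We show that it is polynomially smaller and determine its exponent. For $d\ge5$ and $p<d$, the $L_p$ fluctuation has order $N^{-1/d}$, the spacing of the sample. This is exact when one sample is slightly larger than the other, and holds within a factor $\sqrt{\log\log N}$ otherwise. The order is $N^{-1/4}$ within a logarithm for $d=4$, and exactly $N^{-1/4}$ in the worst case for $d=3$. For equal distributions and equal sample sizes, the upper bounds hold for the entire estimation error. The loss need not be convex in the ratio, and the individual densities need not be continuous.

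## 1 Introduction

In density ratio estimation (DRE), one recovers $r=dQ/dP$ from a sample of $P$ and a sample of $Q$. A common method minimizes the loss given by the variational formula for an $f$-divergence (Nguyen et al., 2010).

Kitazawa (2025) studied Lipschitz estimators of this kind and stated $L_p$ error bounds of order $N^{-1/d}$, where $N$ is the smaller sample size. That order is the distance between neighboring observations. It was derived for an idealized loss whose minimizers equal $r$ at the sample points. No estimator computed from the two samples alone can attain it uniformly, because the minimax rate is $N^{-1/(d+2)}$ (see Lin et al., 2023).

This raises a question: **does the nearest-neighbor scale $N^{-1/d}$ describe anything about the minimizer of the actual loss?** A comparison with local averaging suggests not. A window of width $h$ has noise $(Nh^d)^{-1/2}$, which at the optimal width is already $N^{-1/(d+2)}$. The Lipschitz minimizer is moreover free to follow individual observations.

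Nevertheless, from dimension four onward, $N^{-1/d}$ is the size of the estimator's entire random part, up to logarithmic factors. Any polynomially larger error is bias. The reason is that fitting individual observations uses up the Lipschitz constraint, which makes large-scale random tilts expensive.

The contributions are as follows. (1) We give upper and lower bounds on $\hat\phi-E\hat\phi$ with matching exponents for every $d\ge3$. (2) For $P=Q$ and equal sample sizes, we bound the total error by the same rates, which are polynomially faster than the minimax rate.

**Related Work.** Entropy bounds give an $L_2$ error of order at most $N^{-1/(2d)}$ for Lipschitz minimum contrast estimators (Birgé and Massart, 1993). For Lipschitz regression, this rate is sharp in the worst case, both in sup norm (Peng, 2026) and in $L_2$ (Wang, 2026). Kur et al. (2023) showed that the variance of least squares is at most the minimax risk, and Wang (2026) proved a pointwise version for Lipschitz regression. We know of no earlier general fluctuation bound below the minimax rate for a Lipschitz empirical risk minimizer with $d\ge3$. Our lower bound $N^{-1/d}$ is the easier half and parallels Kur and Rakhlin (2021).

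The strategy is inspired by the theory of random surfaces, where dimension four is also critical (Dario et al., 2023). Dembin et al. (2024) bound heights by combining concentration of the optimal energy with a deformation of the environment. Their models contain a strictly convex elastic energy. The DRE loss has no such term, and our main step derives its effect from the constraint.

## 2 Preliminaries: Notation, Setup, and the Estimator

### 2.1 Notation and Setup

**Notation.** Let $\Omega=[0,1]^d$ with $d\ge3$. Distances are measured in an $\ell_s$ norm $|\cdot|$ with $2\le s<\infty$, for example the Euclidean norm. Uniform smoothness of these norms (Ball et al., 1994) gives
$$|v+h|+|v-h|-2|v|\le (s-1)|h|^2/|v|.\tag{1}$$
Norms $\|\cdot\|_p$ and products $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\Omega$. We write $\mu u=\int u\,d\mu$. For a random function $u$, put
$$[u]_p=(E\|u\|_p^p)^{1/p}.$$

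**Setup.** The observations $X_1,\dots,X_R\sim P$ and $Y_1,\dots,Y_S\sim Q$ are independent, with empirical measures $P_R$ and $Q_S$. Set $N=\min\{R,S\}$ and $M=\max\{R,S\}$.

### 2.2 DRE with an $f$-Divergence Loss

Let $\mathcal F$ be the set of $K$-Lipschitz functions $\Omega\to[1/B,B]$, and let $f^*$ be the convex conjugate of $f$.

**Definition 2.1.** The estimator $\hat\phi$ is any measurable function of the data that minimizes
$$\mathcal L_f^{(R,S)}(\phi)=-Q_Sf'(\phi)+P_Rf^*(f'(\phi))\qquad\text{over }\phi\in\mathcal F.$$

Minimizers exist by compactness. They are not unique away from the observations, and our results hold for every selection.

## 3 Main Results

**Assumption 3.1 (Distributions).** $P$ and $Q$ have densities $\rho_P,\rho_Q$ with values in $[1/\Lambda,\Lambda]$, where $\Lambda>1$. The ratio $r=\rho_Q/\rho_P$ is $K_0$-Lipschitz with values in $[1/B_0,B_0]$, where $0<K_0<K$ and $1<B_0<B$.

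**Assumption 3.2 (Convex function).** $f\in C^3(0,\infty)$ and $f''>0$.

The KL, Pearson, Hellinger and GAN losses all qualify. Under Assumption 3.1, $\|\cdot\|_p$ is equivalent to the $L_p(P)$ norm. Define
$$\delta_{R,S}=\begin{cases}N^{-1/4},&d=3,\\ N^{-1/4}\log N,&d=4,\\ N^{-1/d}+M^{-1/d}\sqrt{\log\log N},&d\ge5.\end{cases}$$
Positive constants $c,C,N_0$ depend only on $d,p,s,f,K,K_0,B,B_0,\Lambda$.

**Theorem 3.3.** Suppose that Assumptions 3.1 and 3.2 hold, $1\le p<\max\{d,4\}$, and $N\ge N_0$.

**(Upper Bound)**
$$[\hat\phi-E\hat\phi]_p\le C\delta_{R,S}.\tag{2}$$

**(Lower Bound)**
$$[\hat\phi-E\hat\phi]_p\ge cN^{-1/d}.\tag{3}$$
If $d=3$, then for each $R,S$ some pair $(P,Q)$ satisfying Assumption 3.1 has
$$[\hat\phi-E\hat\phi]_p\ge cN^{-1/4}.\tag{4}$$

For $d\ge5$ and $M\ge N(\log\log N)^{d/2}$, the fluctuation therefore has exact order $N^{-1/d}$ at every admissible pair. In dimension five, for example, the integrated variance is then of order $N^{-2/5}$, whereas the minimax squared risk is $N^{-2/7}$.

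**Theorem 3.4.** Suppose in addition that $P=Q$ and $R=S$. Then
$$cN^{-1/d}\le[\hat\phi-r]_p\le C\delta_{N,N}.$$

For $d\ge5$, the rate stated by Kitazawa (2025) thus holds at $P=Q$ within a factor $\sqrt{\log\log N}$. For other pairs, it measures the agreement between independent fits. Close agreement under retraining is therefore not evidence of comparable accuracy.

## 4 Overview of the Derivations

This section outlines the argument. Full proofs are in Appendix C.

### 4.1 Reformulation through the Expected Optimal Value

Let $V(g)$ be the expected maximum of $-\mathcal L_f^{(R,S)}$ when $\rho_Q$ is replaced by $\rho_Q+g$. Let $w=f'(\hat\phi)-Ef'(\hat\phi)$ and $\lambda=N^{-1/d}$. We produce a sample from $\rho_Q+g$ in two ways and compare the results.

First, we relocate a few points to where $g$ is large, keeping $\hat\phi$ fixed. The objective changes by about $\langle g,f'(\hat\phi)\rangle$. A concentration inequality allows $g$ to depend on the data, at a price given by its entropy. Hence a large fluctuation $w$ forces $V$ to curve upward (Proposition C.7).

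Second, we slide many points a short distance. Suppose that $g$ oscillates at scale $h$. Samples from $\rho_Q+g$ and $\rho_Q-g$ then arise from nearly opposite displacements of size $h|g|$. The first-order effects cancel, and (1) gives, up to an exponentially small term,
$$V(g)+V(-g)-2V(0)\le C\,(h^2/\lambda)\,\|g\|_2^2$$
(Proposition C.6). Thus $V$ curves very little at scales below $\sqrt\lambda$.

### 4.2 Summation over Scales

Put $\sigma=[w]_2+\lambda$. Apart from a discretization error, the two estimates bound the variance at a scale $h\in[\lambda,\sqrt\lambda]$ by
$$C\sigma\,(h^2/\lambda)\,(Nh^d)^{-1/2}.$$
This is proportional to $h^{2-d/2}$. For $d>4$ the finest scale dominates, and the sum is of order $\sigma\lambda$. For $d=3$ the scale $\sqrt\lambda$ dominates, and the sum is of order $\sigma N^{-1/4}$. For $d=4$ all scales contribute equally.

### 4.3 Lower Bounds and Equal Distributions

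Fitting individual points improves the loss by order $\lambda$. A function that varies by much less than $\lambda$ between data sets cannot achieve this, which gives (3). Bound (4) follows from the Cramér–Rao inequality. For Theorem 3.4, exchanging the two samples nearly reverses the sign of the error, which controls the bias.

## 5 Conclusions

The worst-case fluctuation of the Lipschitz $f$-divergence minimizer has exponent $1/\max\{d,4\}$, whichever loss is used. Three gaps remain: the logarithm for $d=4$, the factor $\sqrt{\log\log N}$ for comparable sample sizes, and whether (4) holds at every pair. The results concern exact minimizers rather than early-stopped networks. The proof also needs (1), so it does not cover the maximum-norm constraint used by Kitazawa (2025).

## Appendix A. Organization

Appendix B fixes notation and reduces the problem to $R\le S$. Appendix C gives the probabilistic tools, the two perturbation estimates, and the proofs of the theorems.

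## Appendix B. Notations

**The objective.** Put $a=f'$, $b(t)=tf'(t)-f(t)$ and $I=[1/B,B]$. Then $\hat\phi$ maximizes
$$J(\phi)=Q_Sa(\phi)-P_Rb(\phi)$$
over the $K$-Lipschitz maps $\Omega\to I$. Besides the density bounds, the proofs of (2) and (3) use only these properties:

- $a$ and $b$ are $C^2$ near $I$, with $a',b'>0$.
- $\theta=b'/a'$ satisfies $\theta'>0$ and $\theta(r)=\rho_Q/\rho_P$.
- $r$ is $K_0$-Lipschitz and stays a fixed distance from the endpoints of $I$.

These properties survive exchanging the samples and replacing $\phi,r,I,a(t),b(t)$ by $-\phi,-r,-I,-b(-t),-a(-t)$. For (2) and (3) we may therefore assume $N=R\le S=M$.

Let $\bar J(\phi)=Qa(\phi)-Pb(\phi)$. The derivative of its integrand is
$$\Psi_x(t)=\rho_P(x)a'(t)\{\theta(r(x))-\theta(t)\}.$$
Hence
$$\bar J(r)-\bar J(\phi)\ge c\|\phi-r\|_2^2.\tag{5}$$

**Scales and fluctuations.** Write
$$\lambda=N^{-1/d},\qquad \lambda_*=M^{-1/d},\qquad \chi_n=(2^{nd}/N)^{1/2},$$
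$$\bar a=Ea(\hat\phi),\quad \bar b=Eb(\hat\phi),\quad w=a(\hat\phi)-\bar a,\quad w_b=b(\hat\phi)-\bar b,\quad \sigma=[w]_2+\lambda.$$
The norms $[w]_p$, $[w_b]_p$ and $[\hat\phi-E\hat\phi]_p$ are comparable. Indeed, each is within a factor two of the norm of a difference of independent copies, and $a,b$ are bi-Lipschitz on $I$.

Fix $\gamma>\max\{d,4\}$, to be taken large in terms of $p$ and $d$. Define $\kappa$ by $1/\kappa=1/2-1/\gamma$. Primes on exponents denote conjugates, so $\kappa'\uparrow2$ as $\gamma\to\infty$.

**Bands.** A level-$k$ cube is a dyadic cube of side $2^{-k}$, and $A_k$ averages over these cubes. Let $\bar k(N')$ be the largest $k$ with $2^{kd}\le N'$.

For $m<n$, let $A_{m,n,i}$ average over dyadic boxes whose first $i$ sides have length $2^{-n}$ and whose other sides have length $2^{-m}$. A *band of level* $n\le\bar k(N)$ is one of the following operators, with two associated numbers.

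| Band | $\Pi$ | $\Theta_\Pi$ | $\lambda_\Pi$ |
|---|---|---|---|
| fine | $A_{m,n,i}-A_{m,n,i-1}$, $1\le i\le d$ | $4^{-m}/\lambda$ | $\lambda_*$ |
| coarse | $A_n-A_0$ | $1$ | $\lambda_*+\chi_n$ |

Each band is self-adjoint and has norm at most two on every $L_p$. The $d$ fine bands with given $m,n$ sum to $A_n-A_m$. A function in the range of the $i$th one integrates to zero on every segment that crosses a level-$m$ cube in direction $i$.

## Appendix C. Proofs

### Probabilistic tools

The first lemma is a variant of the dyadic argument of Dudley (1969).

**Lemma C.1.** Let $Z_1,\dots,Z_{N'}$ be i.i.d. with density at most $2\Lambda$, and let $\varpi:\Omega\to[0,2\Lambda]$ be a deterministic weight. Put $\hat\nu=N'^{-1}\sum_i\varpi(Z_i)\delta_{Z_i}$, $\nu=E\hat\nu$ and $\bar k=\bar k(N')$. There are random variables $\xi_k$ ($k\le\bar k$) and $\zeta\ge2^{-\bar k}$ such that
$$E\xi_k^\gamma\le C(2^{kd}/N')^{\gamma/2},\qquad E\zeta^\gamma\le CN'^{-\gamma/d},$$
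and the following holds for every sample.

Suppose that $L\ge0$ is constant on level-$\bar k$ cubes, and that $|T(x)-T(y)|\le|x-y|\{L(x)+L(y)\}$ within each level-$k$ cube. Then
$$|(\hat\nu-\nu)T|\le\xi_k\|T\|_{\gamma'}+C\zeta\|L\|_{\gamma'}.$$
If $\varpi\equiv1$, then $\xi_0=0$.

*Proof.* Let $\xi_k=\|A_k(\hat\nu-\nu)\|_\gamma$, the norm of the centered histogram, and let $\zeta=2^{-\bar k}+\sum_{k\le\bar k}2^{-k}\xi_k$. Since $N'2^{-kd}\ge1$, Rosenthal's inequality bounds the centered $\gamma$th moment of each weighted cell count by $C(N'2^{-kd})^{\gamma/2}$. This gives the bound on $\xi_k$. The bound on $\zeta$ follows because $d>2$.

For $k\le i\le\bar k$ we have $|T-A_iT|\le C2^{-i}(L+A_iL)$. Decompose
$$T=A_kT+\sum_{k\le i<\bar k}(A_{i+1}-A_i)T+(T-A_{\bar k}T).$$
By Hölder's inequality, the first term contributes at most $\xi_k\|T\|_{\gamma'}$, and the $i$th summand at most $C2^{-i}\xi_{i+1}\|L\|_{\gamma'}$. The last term contributes at most
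$$C2^{-\bar k}(\hat\nu+\nu)L\le C2^{-\bar k}(\xi_{\bar k}+1)\|L\|_{\gamma'}.\qquad∎$$

Take $\varpi\equiv1$, $k=0$, $T=w^2$ and $L=C(A_{\bar k}|w|+2^{-\bar k})$, and do the same for $w_b$. This gives
$$EQ_Sw^2+EP_Rw_b^2\le C\sigma^2.\tag{6}$$

The next lemma combines an inequality of the type studied by Panchenko (2003) and Samson (2007) with the selection argument of Russo and Zou (2016).

**Lemma C.2.** For each $g$ in a finite set, let $(Z_i^g)_i$ be a finite sequence of independent points of $\Omega$ with laws $\mu_i^g$, all on one probability space. Let $\mathcal H$ be a bounded equicontinuous family of tuples $h=(h_i)_i$ of functions. Put
$$m(g)=E\sup_{h}\sum_ih_i(Z_i^g),\qquad v_g(h)=\sum_i\int\{h_i(Z_i^g)-h_i(z)\}^2\mu_i^g(dz).$$
For any random $\hat g$ and $\hat h\in\mathcal H$, with $H(\hat g)$ denoting Shannon entropy,
$$E\Big[\sum_i\hat h_i(Z_i^{\hat g})-m(\hat g)\Big]\le2\sqrt{H(\hat g)\,Ev_{\hat g}(\hat h)}.$$

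*Proof.* Consider first one coordinate, with law $\mu$. Let
$$F(x)=\sup_hh(x),\qquad \tilde F(x)=\sup_h\Big\{h(x)-\int(h(x)-h(z))^2\mu(dz)\Big\}.$$
Put $\varrho=e^{\tilde F}/\mu e^{\tilde F}$ and $k(x,z)=(\varrho(x)-\varrho(z))_+/\varrho(x)\in[0,1]$. Using $F\ge h$ and then $kt\ge-t^2-k^2/4$, we obtain
$$F(x)+\int k(x,z)\{F(z)-F(x)\}\mu(dz)\ge\tilde F(x)-\tfrac14\int k(x,z)^2\mu(dz).$$
The integral of the left side against $\varrho\mu$ equals $\mu F$. Also,
$$\tfrac14\iint\varrho(x) k^2\,d\mu\,d\mu\le\iint\big(\sqrt{\varrho(x)}-\sqrt{\varrho(z)}\big)_+^2\,d\mu\,d\mu=1-(\mu\sqrt\varrho)^2\le\mu(\varrho\log\varrho).$$
The last step uses $1-t^2\le-2\log t$ and Jensen's inequality. Therefore $\mu F\ge\mu(\varrho\tilde F)-\mu(\varrho\log\varrho)=\log\mu e^{\tilde F}$.

For several coordinates, let $F_i$ be the supremum with the first $i$ coordinates penalized. The one-coordinate result and Hölder's inequality give
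$$\log E_{\le i}e^{F_i}\le\log E_{<i}e^{E_iF_{i-1}}\le E_i\log E_{<i}e^{F_{i-1}},$$
where subscripts indicate the coordinates integrated. Induction, applied to $\beta\mathcal H$ with $\beta>0$, shows that $Ee^{U_g}\le1$ for
$$U_g=\sup_h\Big\{\beta\sum_ih_i(Z_i^g)-\beta^2v_g(h)\Big\}-\beta m(g).$$
If $\pi$ is the law of $\hat g$, Jensen's inequality yields
$$EU_{\hat g}-H(\hat g)\le\log E\big[\pi(\hat g)e^{U_{\hat g}}\big]\le\log\sum_g\pi(g)Ee^{U_g}\le0.$$
Divide by $\beta$ and optimize over $\beta$. ∎

**Lemma C.3.** We have $[\hat\phi-r]_2^2\le C\lambda$. Moreover, for every $\eta>0$ there is $\epsilon_0>0$ with the following property. Suppose that the $Y_j$ have density $\rho_Q+g$ with $\|g\|_\infty\le\epsilon_0$. Then every maximizer satisfies $\|\phi-r\|_\infty\le\eta$, outside an event of probability at most $C_\eta e^{-c_\eta N}$.

*Proof.* Let $\Delta=\sup_{\phi\in\mathcal F}|J(\phi)-EJ(\phi)|$. Lemma C.1 gives $E\Delta\le C\lambda$. The bounded differences inequality gives $\Pr(\Delta>E\Delta+t)\le e^{-cNt^2}$. By (5), a maximizer satisfies $c\|\phi-r\|_2^2\le2\Delta+C\|g\|_\infty$. Finally, $\|\phi-r\|_\infty^{d+2}\le C\|\phi-r\|_2^2$, since $\phi-r$ is bounded and Lipschitz. ∎

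### Perturbations of the sample

The following deterministic lemma is the main geometric step.

**Lemma C.4.** The following holds for all sufficiently small $\eta$. Let $x_i,y_j,y_j^\pm\in\Omega$ satisfy
$$e_j:=\max_\pm|y_j^\pm-y_j|\le\eta,\qquad D_j:=\min_i|y_j-x_i|>0.$$
Let $J$ and $J^\pm$ be the objectives for $(x,y)$ and $(x,y^\pm)$. If $\phi^\pm\in\mathcal F$ and $\|\phi^\pm-r\|_\infty\le\eta$, then
$$J^+(\phi^+)+J^-(\phi^-)\le2\max_{\mathcal F}J+\frac1S\sum_j\mathcal E_j,$$
where
$$\mathcal E_j=C|y_j^++y_j^--2y_j|+Ce_j^2/D_j-c\,(\phi^+-\phi^-)^2(y_j).$$

*Proof.* Define $t_i$ by $2b(t_i)=b(\phi^+(x_i))+b(\phi^-(x_i))$, so that $|t_i-r(x_i)|\le\eta$. Set
$$\phi(y)=\min\Big\{\max I,\ \min_i\,(t_i+K|y-x_i|)\Big\}.$$
Then $\phi\in\mathcal F$ and $b(\phi(x_i))\le b(t_i)$. Dropping the index $j$, it remains to show that
$$a(\phi^+(y^+))+a(\phi^-(y^-))\le2a(\phi(y))+\mathcal E.\tag{7}$$

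Suppose first that $\phi(y)\ge r(y)+(K+2)\eta$. Then $\phi(y)\ge\phi^\pm(y^\pm)+\eta$. Since $|\phi^+-\phi^-|\le2\eta$, (7) follows.

Otherwise, for small $\eta$ we have $\phi(y)<\max I$. Thus $\phi(y)=t_i+\ell$ with $\ell=K|y-x_i|$ for some $i$. Since
$$\phi(y)\ge r(y)-\eta+(1-K_0/K)\ell,$$
both $\ell$ and $\ell^\pm:=K|y^\pm-x_i|$ are at most $C\eta$.

Consider $\Gamma(\beta,l)=a(b^{-1}(\beta)+l)$. At $l=0$ we have $\partial_\beta^2\Gamma=-\theta'/(\theta^2b')<0$. Hence, for some fixed $\ell_0>0$, the Hessian of $\Gamma$ is at most $\operatorname{diag}(-c,C)$ on $b(I)\times[0,\ell_0]$. Take $\eta$ so small that $\ell,\ell^\pm\le\ell_0$.

Put $\beta^\pm=b(\phi^\pm(x_i))$. Since $|\ell^+-\ell^-|\le2Ke$,
$$\sum_\pm\Gamma(\beta^\pm,\ell^\pm)\le2a\Big(t_i+\frac{\ell^++\ell^-}2\Big)-c(\beta^+-\beta^-)^2+Ce^2.$$
By (1),
$$\ell^++\ell^--2\ell\le K|y^++y^--2y|+Ce^2/D.$$
The slacks $z^\pm=\phi^\pm(x_i)+\ell^\pm-\phi^\pm(y^\pm)$ lie in $[0,2\ell_0]$. They satisfy
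$$a(\phi^\pm(y^\pm))\le\Gamma(\beta^\pm,\ell^\pm)-c(z^\pm)^2,\qquad |\phi^+-\phi^-|(y)\le C\big(|\beta^+-\beta^-|+z^++z^-+e\big).$$
The last three displays imply (7), because $a$ is increasing and Lipschitz and $D\le C$. ∎

Fix $\eta$ as in Lemma C.4. Take it so small that $|t-r(x)|\le\eta$ implies $t\in\operatorname{int}I$ and $\Psi_x'(t)\le-c$. Then fix $\epsilon_0\le\min\{\eta,1/4\}/\Lambda$ as in Lemma C.3.

A *perturbation of level* $n\le\bar k(N)$ is a function $g$ that is constant on level-$n$ cubes, with $\int g=0$ and $\|g\|_\infty\le\epsilon_0$. Let $V(g)=E\max_{\mathcal F}J$ when the $Y_j$ have density $\rho_Q+g$, and put
$$W(g)=V(g)-V(0)-\langle g,\bar a\rangle.$$

**Lemma C.5.** Let $g$ be a perturbation of level $n$, and let $\rho\in\{\rho_Q,\rho_Q-g\}$. Take $S$ independent points with density $\rho$. Independently move each point from $y$ to $z$ with subprobability density $(g(z)-g(y))_+/\rho(y)$, and otherwise leave it in place.

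The new points are i.i.d. with density $\rho+g$. If $u$ is bounded by $C$ and $C$-Lipschitz, the old and new empirical measures $\mu,\mu'$ satisfy
$$|E_{\rm moves}\,\mu'u-\mu u-\langle g,u\rangle|\le C\zeta\|g\|_{\gamma'}+C\xi_n\min\{\|g\|_{\gamma'},\|u\|_2\|g\|_\kappa\}.$$
Here $\zeta,\xi_n$ are those of Lemma C.1 for the old sample with weight $1/\rho$.

*Proof.* The density of a move is at most one, and the net inflow at $z$ is $\int(g(z)-g(y))dy=g(z)$. This proves the first assertion.

We have $E_{\rm moves}\,\mu'u-\mu u=\hat\nu T$, where
$$T(y)=\int(g(z)-g(y))_+\{u(z)-u(y)\}\,dz.$$
The measure $\nu$ is Lebesgue measure, and symmetrizing in $y,z$ gives $\nu T=\langle g,u\rangle$. On each level-$n$ cube, both $|T|$ and the Lipschitz constant of $T$ are at most $C(|g|+\|g\|_1)$. Also $|T|\le(|g|+\|g\|_2)(|u|+\|u\|_2)$. Apply Lemma C.1, using $1/\gamma'=1/2+1/\kappa$. ∎

The next proof cancels first-order terms by two opposite deformations, a device used by Pfister (1981) for spin systems.

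**Proposition C.6.** If a perturbation $g$ lies in the range of a band $\Pi$, then
$$W(g)+W(-g)\le C\Theta_\Pi\|g\|_2^2+C\lambda_\Pi\|g\|_{\gamma'}+Ce^{-cN}.$$

*Proof.* The left side equals $V(g)+V(-g)-2V(0)$. We couple samples $Y,Y^\pm$ with densities $\rho_Q,\rho_Q\pm g$, independently of $X$. Let $\phi^\pm$ be the estimators computed from $(X,Y^\pm)$. By Lemma C.3, the event that either is farther than $\eta$ from $r$ contributes at most $Ce^{-cN}$ below.

*Fine bands.* Generate the triples $(Y_j,Y_j^+,Y_j^-)$ independently as follows. With probability $1-1/\Lambda$, all three equal one point with density proportional to $\rho_Q-1/\Lambda$. Otherwise, draw $y$ uniformly, and let $U$ be the segment through $y$ that crosses its level-$m$ cube in direction $i$.

Let $G$ be the primitive of $\Lambda g$ on $U$ that vanishes at both ends. Define $y^\pm\in U$ by
$$y^\pm\pm G(y^\pm)=y.$$
The maps $z\mapsto z\pm G(z)$ are increasing bijections of $U$, so $y^\pm$ has density $1\pm\Lambda g$. The three marginals are therefore correct.

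Put $\mu_U=\Lambda\int_U|g|$. Then $|y^\pm-y|\le\mu_U\le\eta$ and $\mu_U^2\le C2^{-m}\int_Ug^2$. Moreover,
$$\int_U|y^++y^--2y|\,dy=\int_U|G(y^-)-G(y^+)|\,dy\le\Lambda\iint_{y,z\in U,\ |z-y|\le\mu_U}|g(z)|\,dz\,dy\le2\mu_U^2.$$
Integrating over all segments gives
$$Ee_j^2\le C4^{-m}\|g\|_2^2,\qquad E|Y_j^++Y_j^--2Y_j|\le C2^{-m}\|g\|_2^2.$$
Given the triples, $\Pr(D_j\le t)\le CNt^d$, so the conditional mean of $1/D_j$ is at most $C/\lambda$. Since $2^{-m}\le4^{-m}/\lambda$, Lemma C.4 proves the claim.

*Coarse bands.* By Lemma C.5, a sample $Y$ can be obtained from $Y^\pm$ using the perturbation $\mp g$. Glue these two couplings along $Y$. Applying that lemma with $u=a(\phi^\pm)$ gives
$$V(g)+V(-g)\le E\{J(\phi^+)+J(\phi^-)\}+E\langle g,a(\phi^+)-a(\phi^-)\rangle+C\lambda_\Pi\|g\|_{\gamma'},$$
where $J$ is the objective for $(X,Y)$. Lemma C.4 with $y^\pm=y$ bounds the first term by
$$2V(0)-cEQ_S(\phi^+-\phi^-)^2+Ce^{-cN}.$$
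Lemma C.1 with weight $1/\rho_Q$ and $L=C|g|$ bounds the second by
$$CEQ_S\big(|g|\,|\phi^+-\phi^-|\big)+C\lambda_\Pi\|g\|_{\gamma'}.$$
Young's inequality and $EQ_Sg^2\le\Lambda\|g\|_2^2$ finish the proof. ∎

**Proposition C.7.** Let $\hat g$ be a function of the data with finitely many values, each a perturbation of level $n$. Then
$$E\langle\hat g,w\rangle\le EW(\hat g)+C\sigma\sqrt{H(\hat g)/N}+C\lambda_*[\hat g]_{\gamma'}+C\sigma\chi_n[\hat g]_\kappa.$$

*Proof.* For each value $g$, construct $Y^g$ from $Y$ by Lemma C.5, and let $Q_S^g$ be its empirical measure. We apply Lemma C.2 to $Z^g=(X,Y^g)$. The tuple indexed by $\phi\in\mathcal F$ has entries $-(b(\phi)-\bar b)/R$ at the $X$ coordinates and $(a(\phi)-\bar a)/S$ at the others. Then
$$m(g)-m(0)=W(g),\qquad m(0)=E(Q_Sw-P_Rw_b).$$

Let $\hat h$ be the tuple of the original estimator $\hat\phi$. Since the density of a move is at most one, $E_{\rm moves}Q_S^{\hat g}w^2\le Q_Sw^2+\|w\|_2^2$. Hence (6) gives $Ev_{\hat g}(\hat h)\le C\sigma^2/N$, and Lemma C.2 yields
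$$E(Q_S^{\hat g}w-Q_Sw)\le EW(\hat g)+C\sigma\sqrt{H(\hat g)/N}.$$

The bound of Lemma C.5 holds for every sample, and here $\zeta,\xi_n$ do not depend on $g$. The left side is therefore at least
$$E\langle\hat g,w\rangle-CE\big(\zeta\|\hat g\|_{\gamma'}+\xi_n\|w\|_2\|\hat g\|_\kappa\big).$$
Conclude by Hölder's inequality, using $1/\gamma+1/2+1/\kappa=1$. ∎

Apply Proposition C.7 with the constant choice $\hat g=-g$. Since $Ew=0$, this bounds $W(-g)$ from below. With Proposition C.6, every perturbation $g$ in the range of a band $\Pi$ of level $n$ satisfies
$$W(g)\le C\big(\Theta_\Pi\|g\|_2^2+\lambda_\Pi\|g\|_{\gamma'}+\sigma\chi_n\|g\|_\kappa+e^{-cN}\mathbf 1_{g\ne0}\big).\tag{8}$$

### The upper bound

**Proposition C.8.** For a band $\Pi$ of level $n$ and $t>0$,
$$\omega:=E\operatorname{vol}\{|\Pi w|>t\}\le C(\lambda_\Pi/t)^\gamma+C\big(\Theta_\Pi\sigma\chi_n/t^2\big)^{\kappa'}.$$

*Proof.* We have $\|\Pi w\|_\infty\le C2^{-m}$ for a fine band and $\|\Pi w\|_\infty\le C$ for a coarse one. In both cases we may assume $t\le C\Theta_\Pi$ and $\omega>0$. Put
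$$\psi=\operatorname{sign}(\Pi w)\mathbf 1_{\{|\Pi w|>t\}},\qquad \tau=\epsilon t/\Theta_\Pi,\qquad \hat g=\tau\Pi\psi.$$
For a small constant $\epsilon$, we have $\tau\le1$ and $\hat g$ is a perturbation. Also,
$$E\langle\hat g,w\rangle\ge\tau t\omega,\qquad [\hat g]_q\le2\tau\omega^{1/q}\ \ (q\ge1),\qquad \Pr(\hat g\ne0)\le N\omega.$$

On each of the $2^{nd}$ level-$n$ cubes, $\psi$ takes one value in $\{-1,0,1\}$. Subadditivity and concavity of entropy give
$$H(\hat g)\le2^{nd}\omega\log(2e/\omega)\le C2^{nd}\omega^{2/\kappa}.$$
Insert these bounds into Proposition C.7 and (8). The exponential term is absorbed because $\sigma\chi_n\ge1/N$. We obtain
$$\tau t\omega\le C\Theta_\Pi\tau^2\omega+C\lambda_\Pi\tau\omega^{1/\gamma'}+C\sigma\chi_n\omega^{1/\kappa}.$$
For small $\epsilon$, the first term on the right is at most half the left side. Hence either $\omega^{1/\gamma}\le C\lambda_\Pi/t$ or $\omega^{1/\kappa'}\le C\Theta_\Pi\sigma\chi_n/t^2$. ∎

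Integrate this bound against $pt^{p-1}dt$, using also $\omega\le1$. For $p<2\kappa'$ we get
$$[\Pi w]_p^2\le C\lambda_\Pi^2+C\Theta_\Pi\sigma\chi_n.\tag{9}$$
For a fine band the integral stops at $C2^{-m}$. Thus, for $4\le p<\gamma$,
$$[\Pi w]_p\le C\lambda_*+C2^{-m}(\sigma\chi_n/\lambda)^{\kappa'/p}.\tag{10}$$

**Lemma C.9.** For $1\le p\le\gamma$, we have $[A_0w]_p\le C[w-A_0w]_p+C\lambda$.

*Proof.* When $\|\hat\phi-r\|_\infty\le\eta$, small constant shifts of $\hat\phi$ remain in $\mathcal F$. Hence $Q_Sa'(\hat\phi)=P_Rb'(\hat\phi)$. Lemma C.1 then gives $|\int\Psi_x(\hat\phi(x))dx|\le C\zeta$, where $\zeta$ is summed over the two samples.

Take an independent copy, marked by a tilde, that is also within $\eta$ of $r$. Subtract the two relations and use $\Psi_x'\le-c$. This gives $|\int\varkappa\,(w-\tilde w)|\le C(\zeta+\tilde\zeta)$ for a function $\varkappa$ with $c\le\varkappa\le C$. Therefore
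$$|A_0(w-\tilde w)|\le C\|(1-A_0)(w-\tilde w)\|_1+C(\zeta+\tilde\zeta).$$
Take $p$th moments, and use Lemma C.3, Jensen's inequality and $E\tilde w=0$. ∎

**Proof of (2).** We may assume $p\ge2$. Put $\bar k=\bar k(N)$ and $\Sigma=[w]_p+\lambda\ge\sigma$.

We will write $A_{\bar k}-A_0$ as a sum of bands arising from successive refinements of a partition. The functions $\Pi w$ are then martingale differences on $\Omega$. The inequality of Burkholder (1966) gives $\|\sum\Pi w\|_p\le C\|(\sum|\Pi w|^2)^{1/2}\|_p$. Combining this with Minkowski's inequality, Lemma C.9 and $\|w-A_{\bar k}w\|_\infty\le C\lambda$, we get
$$\Sigma^2\le C\lambda^2+C\sum_\Pi[\Pi w]_p^2.\tag{11}$$

*Case $d\in\{3,4\}$.* Choose $\gamma$ so that $2\kappa'>p$. Use the coarse band of level $n_0=\lfloor\bar k/2\rfloor$, and the fine bands with $m=n-1$ for $n_0<n\le\bar k$. Since $\chi_{n_0}\le N^{-1/4}$,
$$\sum_\Pi\lambda_\Pi^2\le C\delta_{R,S}^2,\qquad \sum_\Pi\Theta_\Pi\chi_n\le N^{-1/4}+\frac{C}{\lambda\sqrt N}\sum_{n_0<n\le\bar k}2^{n(d/2-2)}\le C\delta_{R,S}.$$
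By (9) and (11), $\Sigma^2\le C\delta_{R,S}^2+C\delta_{R,S}\Sigma$. This proves (2).

*Case $d\ge5$.* We may assume $4\le p<d$. Choose $\gamma$ so that $\alpha:=d\kappa'/(2p)>1$, and fix $\beta\in(1,\alpha)$. Define
$$k_0=0,\qquad k_{l+1}=\min\{\bar k,\lfloor\beta k_l\rfloor+1\},$$
stopping at $\bar k$. There are at most $C\log\log N$ steps, and $k_l\ge l$.

Use the fine bands with $m=\bar k-k_{l+1}$ and $n=\bar k-k_l$. Here $\chi_n\le2^{-dk_l/2}$, $\kappa'/p\le1/2$ and $\sigma\ge\lambda$. Thus (10) gives
$$[\Pi w]_p\le C\lambda_*+C\sqrt{\lambda\sigma}\,2^{k_{l+1}-\alpha k_l}\le C\lambda_*+C\sqrt{\lambda\sigma}\,2^{-(\alpha-\beta)l}.$$
By (11), $\Sigma^2\le C\lambda^2+C\lambda_*^2\log\log N+C\lambda\Sigma$. This proves (2). ∎

### The lower bounds

**Proof of (3).** Let $h(x)=(t\lambda-\min_i|x-X_i|)_+$ for a small constant $t$. Then $\phi=r-(K-K_0)h$ belongs to $\mathcal F$, and
$$J(\phi)-J(r)\ge ct\lambda-CQ_Sh,\qquad EQ_Sh\le Ct^{d+1}\lambda.$$
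Hence $EJ(\hat\phi)\ge\bar J(r)+c\lambda$. Since $\bar J(\hat\phi)\le\bar J(r)$, and $\bar a,\bar b$ are deterministic,
$$c\lambda\le E\{(Q_S-Q)w-(P_R-P)w_b\}.\tag{12}$$

For every $i\ge1$ we have $E\|A_i(Q_S-Q)\|_2^2\le2^{id}/N$ and $\|(A_i-A_{i-1})w\|_2^2\le C2^{-i}\|w\|_1$. The same bounds hold for $P_R-P$ and $w_b$. Expanding up to any level $k$ and using Cauchy–Schwarz, we bound the right side of (12) by
$$C2^{-k}+C\big(2^{k(d-1)}[w]_1/N\big)^{1/2}.$$
Choose $2^{-k}$ comparable to $\lambda$, with the first term at most half the left side of (12). Then $\lambda\le C(\lambda[w]_1)^{1/2}$, which proves (3). ∎

**Proof of (4).** This is a bias–variance argument of the kind studied by Derumigny and Schmidt-Hieber (2023). We return to the original labels and treat $S=N$. If instead $R=N<S$, exchange the roles of $P$ and $Q$ below and use $1/\hat\phi$, whose error and fluctuation are comparable to those of $\hat\phi$.

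Divide $\Omega$ into $h^{-3}$ cubes with corners $x_k$. Let $\psi_k=h\psi((\cdot-x_k)/h)$, where $\psi\ne0$ is a fixed $(K_0/4)$-Lipschitz function with mean zero, supported in the unit cube. Let $P$ be uniform and let $\rho_Q=1+\sum_kt_k\psi_k$ with $t_k\in[-1,1]$. Assumption 3.1 holds for small $h$. Put
$$\hat t_k=\langle\hat\phi,\psi_k\rangle/\|\psi_k\|_2^2,\qquad \beta_k(t)=E_t\hat t_k-t_k.$$

By Bessel's inequality and Lemma C.3, the average of $\beta_k^2$ over $k$ is at most $C\lambda/h^2$. Choose $h$ comparable to $\sqrt\lambda$ so that this is at most $1/(4\pi^2)$.

Give the $t_k$ independent densities $\cos^2(\pi t_k/2)$, each with Fisher information $\pi^2$. Integration by parts and Cauchy–Schwarz show that the average of $1+\partial_k\beta_k$ over $k$ and $t$ is at least $1/2$. The Cramér–Rao inequality gives
$$\|\psi_k\|_2^2\operatorname{Var}_t\hat t_k\ge(1+\partial_k\beta_k)^2/(2N).$$
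By the inequalities of Bessel and Jensen, some $t$ therefore has
$$[\hat\phi-E\hat\phi]_2^2\ge h^{-3}/(8N)\ge cN^{-1/2}.$$
Finally, $[u]_2\le[u]_1^{1/4}[u]_3^{3/4}$. Together with (2) for $p=3$, this gives (4) for $p=1$, and hence for all larger $p$. ∎

### Equal distributions

**Proof of Theorem 3.4.** The lower bound follows from (3), since $[\hat\phi-E\hat\phi]_p\le2[\hat\phi-1]_p$. For the upper bound, assume $p\ge2$.

Let $\tilde\phi$ be the estimator computed with the two samples exchanged. It has the same law as $\hat\phi$. Put
$$u=\hat\phi-1,\quad \tilde u=\tilde\phi-1,\quad z=u+\tilde u,\quad U=|u|+|\tilde u|,\quad h=|z|^{p-2}z.$$
Fix a small $\eta'>0$. By Lemma C.3, $\|U\|_\infty\le\eta'$ outside an event of exponentially small probability. We work on the event $\|U\|_\infty\le\eta'$.

Between any two points, the increments satisfy $\Delta h=\vartheta\,\Delta z$ with $0\le\vartheta\le C$. Thus
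$$\Delta(\hat\phi-th)=(1-t\vartheta)\Delta u-t\vartheta\,\Delta\tilde u.$$
It follows that $\hat\phi-th\in\mathcal F$ for small $t>0$, and likewise $\tilde\phi-th\in\mathcal F$. Adding the two first-order optimality conditions gives $Q_NT_1+P_NT_2\ge0$, where
$$T_1=\{a'(\hat\phi)-b'(\tilde\phi)\}h,\qquad T_2=\{a'(\tilde\phi)-b'(\hat\phi)\}h.$$

Since $a'=f''$ and $b'(t)=tf''(t)$,
$$T_1+T_2=-\{uf''(\hat\phi)+\tilde uf''(\tilde\phi)\}h\le-f''(1)|z|^p+C\eta'U^p.$$
The factors multiplying $h$ in $T_1$ and $T_2$ are Lipschitz and bounded by $CU$. Hence
$$|T_i(x)-T_i(y)|\le C|x-y|\{U(x)^{p-1}+U(y)^{p-1}\}.$$

Apply Lemma C.1 to each sample with $k=0$ and $L=C(A_{\bar k}U+2^{-\bar k})^{p-1}$. Since $P=Q$ and $\gamma'\le p'$, we obtain
$$\|z\|_p^p\le C\eta'\|U\|_p^p+C\zeta(\|U\|_p+\zeta)^{p-1}\le C\eta'\|U\|_p^p+C_{\eta'}\zeta^p,$$
where $C$ does not depend on $\eta'$.

Take expectations and use $Ez=2Eu$. This gives $\|Eu\|_p\le C\eta'^{1/p}[u]_p+C_{\eta'}\lambda$. By (2),
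$$[u]_p\le C\delta_{N,N}+C\eta'^{1/p}[u]_p+C_{\eta'}\lambda.$$
Choosing $\eta'$ with $C\eta'^{1/p}\le1/2$ proves the theorem. ∎
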